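\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Xc}{\mathcal{X}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{A Counting Proof for the Height of Comparison Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A comparison tree organizes $n$ points of a metric space by drawing two random
pivots, sending each point to the nearer one, and repeating this on both parts
until no part has more than $n_0$ points. Haghiri, Ghoshdastidar and von Luxburg
showed that the height is logarithmic with high probability when the strong
expansion rate $\tilde c$ of the data is bounded. We prove their theorem by a
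single union bound over decreasing sequences of integers, with no balance
threshold and no moment estimates. The argument shows that the height exceeds
$h$ with probability at most $\lambda^h/h!$, where
$\lambda=2\lceil\tilde c^2\rceil\log(n/n_0)$. This implies the original bound
with smaller constants. The same construction gives a short proof of their bound
on the error of nearest neighbor search.
\end{abstract}

\section{INTRODUCTION}

When similarity is judged by people, numerical distances are often hard to
obtain, while relative judgments are easy. A common model for this situation is
a metric space $(\Xc,d)$ that can be probed only by {\bf triplet comparisons},
that is, by questions of the form ``is $d(x,y)\le d(x,z)$?''. One of the
simplest search structures in this model is the generalized hyperplane tree of
\citet{uhlmann}. With random pivots it is known as the comparison tree, and it
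also underlies comparison-based random forests \citep{forests}. The cost of
building and querying the tree is controlled by its height.

The main theorem of \citet[Theorem~1]{hgl} bounds this height. For $n$ points
with strong expansion rate $\tilde c$ and leaves of size at most $n_0$, it says
that with probability at least $1-\epsilon$ the height is below
\begin{equation}\label{eq:old}
3\log(e/\epsilon)+96\,\tilde c^2\log(n/n_0).
\end{equation}
Their proof is the only one we know of. It first bounds the probability that a
split cuts off less than a fraction $\delta$ of a node. It converts this into a
bound on the $t$-th moment of the splitting ratio, iterates the moment bound
along a path, and applies Markov's inequality. The parameters $\delta$ and $t$
are chosen so that the result survives a union bound over all paths.

Such moment arguments are standard for random split trees, see for example
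\citet[Lemma~4]{devroyeking}. There are also general tail bounds that need only
the mean shrinkage of a node \citep{karp,tassarotti}. With a mean shrinkage of
order $1/\tilde c^2$, however, they put a factor $\tilde c^2$ in front of
$\log(1/\epsilon)$ and so fall short of~\eqref{eq:old}.

Our first contribution is a proof of \eqref{eq:old} by counting. Instead of
following the sizes of the nodes, we give each node an integer \emph{label} that
is read off from the rank of one pivot as seen from the other. Sizes may be
concentrated on a few values, but labels are not: the value $\ell$ has
probability at most $\lceil\tilde c^2\rceil/\ell$. Labels also decrease along
every path. Summing over the possible label sequences gives the theorem, with a
factorial tail in place of an exponential one. Our second contribution is to
derive the nearest neighbor guarantee of \citet[Theorem~3]{hgl} from the same
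labels.

Several ingredients are borrowed. The geometric observation that a pivot keeps a
ball of a quarter of the distance between the pivots, whose size can be compared
with a rank, is from the proof of Lemma~5 in \citet{hgl}. Our
Lemma~\ref{lem:miss} follows their Lemma~7. Sums of products of reciprocals over
monotone sequences are classical for random binary search trees, where they
appear as Stirling numbers or record counts \citep{lynch,devroye}. The
telescoping step in the error bound is an idea of \citet{kuw}. What we add is
the labeling, which makes the classical count apply to comparison trees. All
steps are proved below.

\section{COMPARISON TREE}

Fix a set $S\subseteq\Xc$ of $n$ points and an integer $n_0$ with $1\le n_0<n$.

{\bf The construction} starts from the root $S$. A node $A$ with $|A|\le n_0$ is
a leaf. Any other node is \emph{internal}. For such a node we draw, with fresh
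randomness, a uniform ordered pair $(x_1,x_2)$ of distinct points of $A$, called
the pivots. The left and right children of $A$ are
\[
\{z\in A: d(z,x_1)\le d(z,x_2)\}
\qquad\text{and}\qquad
\{z\in A: d(z,x_1)> d(z,x_2)\}.
\]
Each child contains exactly one pivot. The root has depth $0$, and the height
$H$ is the largest depth of a leaf.

{\bf The search} for a query $q\in\Xc$ walks down from the root. It turns left
if $d(q,x_1)\le d(q,x_2)$ and right otherwise. On reaching a leaf it returns a
point $\hat x_q$ of that leaf closest to $q$.

\section{THEORETICAL ANALYSIS}

We state the assumption on the data, then the bounds on the height and on the
search error, and then give the proofs. Closed and open balls are written
$B(x,r)$ and $B^\circ(x,r)$. Logarithms are natural.

\subsection{Expansion Conditions}

Let $\Cc_S$ be the family of subsets of $S$ that can occur as internal nodes.
We say that $S$ satisfies the {\bf strong expansion condition} with constant
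$\tilde c\ge1$ if
\begin{equation}\label{eq:expansion}
|B(x,2r)\cap A|\le\tilde c\,|B(x,r)\cap A|
\qquad\text{for all } A\in\Cc_S,\ x\in A,\ r>0 .
\end{equation}
This is the growth restriction of \citet{kargerruhl}, imposed on each possible
internal node. \citet{hgl} impose their conditions on a family that includes
every intersection of generalized half-spaces and their complements with more
than $n_0$ points. That family contains $\Cc_S$, so their hypotheses imply ours.
Throughout, we assume \eqref{eq:expansion} and write
\[
K=\lceil\tilde c^2\rceil\le2\tilde c^2 .
\]

\subsection{Main Results}

We begin with the height.

\begin{theorem}[{\bf Tail bound for the height}]\label{thm:height}
Let $S$ satisfy \eqref{eq:expansion}, and put $\lambda=2K\log(n/n_0)$. For every
integer $h\ge1$,
\begin{equation}\label{eq:tail}
\P(H>h)\le\frac{\lambda^h}{h!}.
\end{equation}
In particular, for every $\epsilon\in(0,1)$, with probability at least
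$1-\epsilon$,
\begin{equation}\label{eq:height}
H<h^*:=\log(e/\epsilon)+11\,\tilde c^2\log(n/n_0).
\end{equation}
\end{theorem}

The quantity \eqref{eq:old} exceeds $h^*+2$. Hence Theorem~\ref{thm:height}
contains the theorem of \citet{hgl}, whether height is counted in edges or in
nodes. Splitting all nodes of one level takes at most $n$ comparisons, and a
query takes one comparison per level and fewer than $n_0$ in its leaf. This
gives the following costs.

\begin{corollary}[{\bf Cost in triplet comparisons}]
With probability at least $1-\epsilon$, the tree is built with at most $nh^*$
comparisons and answers each query with at most $h^*+n_0$ comparisons.
\end{corollary}

The next result concerns the quality of the answer. Let $x_q$ be the nearest
neighbor of $q$ in $S$. If there are several, fix one and let the search prefer
it in a tie within a leaf.

\begin{theorem}[{\bf Search error}]\label{thm:error}
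Let $S$ satisfy \eqref{eq:expansion}, and let $q\in\Xc$, $C>0$ and
$\alpha\in(0,1]$. Suppose that
\begin{equation}\label{eq:query}
\big|B\big(q,d(q,x)+2d(q,x_q)\big)\cap A\big|
\le\big|B^\circ\big(q,d(q,x)\big)\cap A\big|+C|A|^{1-\alpha}
\end{equation}
whenever $x_q\in A\in\Cc_S$ and $x\in A\setminus\{x_q\}$. Then
\[
\P(\hat x_q\ne x_q)\le\frac{64\,C\tilde c^2}{\alpha}\,n_0^{-\alpha}.
\]
\end{theorem}

This is Theorem~3 of \citet{hgl}, with $64$ in place of $360$.

\subsubsection{Proof of Theorem~\ref{thm:height}}

Suppose that a node $A$ of size $m$ is split with pivots $x$ and $y$, in either
order. List $A\setminus\{x\}$ by increasing distance from $x$, breaking ties by
a fixed order on $S$, and let $j$ be the position of $y$ in this list. We give
the child containing $y$ the {\bf label}
\[
m-\lceil j/K\rceil\ \in\ \{1,\dots,m-1\}.
\]
Exchanging the roles of $x$ and $y$ defines the label of the other child.

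\begin{lemma}[{\bf Labels}]\label{lem:label}
Let $A\in\Cc_S$ have size $m$, and fix a side, left or right. The size of the
child on that side is at most its label. The label equals any given integer
$\ell\in\{1,\dots,m-1\}$ with probability at most $K/(m-1)\le K/\ell$.
\end{lemma}

If $H>h$, some path of $h$ steps leads from the root to a node with more than
$n_0$ points. A label is at least the size of its node and less than the size of
the parent. So the labels on this path satisfy
\[
n>\ell_1>\ell_2>\dots>\ell_h>n_0 .
\]
Fix such a sequence of integers and one of the $2^h$ sequences of left and right
turns. Follow these turns from the root, revealing one split at a time. Whatever
happened before, the $i$-th step exists and has label $\ell_i$ with conditional
probability at most $K/\ell_i$, by Lemma~\ref{lem:label}. A union bound gives
\[
\P(H>h)
\ \le\ 2^h\sum_{n>\ell_1>\dots>\ell_h>n_0}\ \prod_{i=1}^h\frac K{\ell_i}
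\ \le\ \frac1{h!}\Bigg(\sum_{n_0<\ell<n}\frac{2K}{\ell}\Bigg)^{h}
\ \le\ \frac{\lambda^h}{h!}.
\]
The middle inequality holds because each choice of $h$ distinct terms occurs
$h!$ times when the power is expanded. This proves \eqref{eq:tail}.

Since $(e\lambda)^h/h!\le e^{e\lambda}$, we have
$\lambda^h/h!\le e^{e\lambda-h}\le\epsilon$ for
$h=\lceil e\lambda+\log(1/\epsilon)\rceil$. This $h$ is less than $h^*$ because
$2eK\le4e\tilde c^2<11\tilde c^2$, and \eqref{eq:height} follows. Only the lemma
remains.

\begin{proof}[Proof of Lemma~\ref{lem:label}]
Let $y$ be the pivot on the chosen side, $x$ the other pivot, and $r=d(x,y)$.
The ball $B(x,r)$ contains the first $j$ points of the list. By two applications
of \eqref{eq:expansion}, the ball $B(x,r/4)$ contains at least
$\lceil j/K\rceil$ points of $A$. These points are at distance at least $3r/4$
from $y$, so they go to the child of $x$. Thus the child of $y$ has at most
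$m-\lceil j/K\rceil$ points.

Given $x$, the position $j$ is uniform on $\{1,\dots,m-1\}$, and at most $K$
positions yield the same label.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:error}}

Besides Lemma~\ref{lem:label}, we need a bound on the risk taken in one split.

\begin{lemma}[{\bf Separating the query from its neighbor}]\label{lem:miss}
Assume \eqref{eq:query}, and let $x_q\in A\in\Cc_S$. The split of $A$ sends $q$
and $x_q$ to different children with probability at most $2C|A|^{-\alpha}$.
\end{lemma}

Let $n=m_0>m_1>\dots>m_k$ be the sizes of the nodes visited by $q$, where $k$ is
the random depth of its leaf. The search can fail only if one of these nodes
contains $x_q$ and separates it from $q$. By Lemma~\ref{lem:miss},
\begin{equation}\label{eq:risk}
\P(\hat x_q\ne x_q)\le2C\;\E\sum_{i<k}m_i^{-\alpha}.
\end{equation}

Condition on the first $i$ splits of the search, and suppose that they lead to
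an internal node, that is, $i<k$. If $m_i-m_{i+1}\le t$, then one of its two
children has a label in $[m_i-t,m_i-1]$. This interval contains at most $t$
integers, so by Lemma~\ref{lem:label} the event has probability at most
$2Kt/(m_i-1)\le4Kt/m_i$. The conditional mean of $m_i-m_{i+1}$ is therefore at
least
\[
\int_0^{m_i/(4K)}\Big(1-\frac{4Kt}{m_i}\Big)\,dt=\frac{m_i}{8K}.
\]
Multiplying by $m_i^{-1-\alpha}$, taking expectations and summing over $i$, we
get
\[
\E\sum_{i<k}m_i^{-\alpha}
\ \le\ 8K\;\E\sum_{i<k}\frac{m_i-m_{i+1}}{m_i^{1+\alpha}}
\ \le\ 8K\Big(n_0^{-\alpha}+\int_{n_0}^\infty\frac{ds}{s^{1+\alpha}}\Big)
\ \le\ \frac{16K}{\alpha}\,n_0^{-\alpha}.
\]
In the middle step, the term $i=k-1$ is at most
$m_{k-1}^{-\alpha}\le n_0^{-\alpha}$. Each earlier term is at most the integral
of $s^{-1-\alpha}$ over $[m_{i+1},m_i]$, an interval that lies above $n_0$. The
theorem follows from \eqref{eq:risk} and $K\le2\tilde c^2$.

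\begin{proof}[Proof of Lemma~\ref{lem:miss}]
Let $m=|A|$. Suppose that $q$ goes to the child of the pivot $x$, and $x_q$ to
the child of the other pivot $y$. Then $x\ne x_q$, and
\[
d(q,x)\le d(q,y)\le d(q,x_q)+d(x_q,y)\le d(q,x_q)+d(x_q,x)
\le d(q,x)+2d(q,x_q).
\]
For each of the $m-1$ choices of $x$, condition \eqref{eq:query} leaves at most
$Cm^{1-\alpha}$ choices of $y$. The unordered pair of pivots is uniform among
$m(m-1)/2$ pairs, so the probability is at most $2Cm^{-\alpha}$.
\end{proof}

\begin{remark}
Suppose that no point of $S$ is an exact midpoint of two others, meaning that
$d(z,x)=d(z,y)=d(x,y)/2$ never holds for distinct $x,y,z\in S$. In the proof of
Lemma~\ref{lem:label}, all of $B(x,r/2)\cap A$ is then strictly closer to $x$
than to $y$. One application of \eqref{eq:expansion} suffices, and both theorems
hold with $\tilde c$ in place of $\tilde c^2$. For the height, this linear
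dependence cannot be improved. Indeed, $n=2n_0$ points at mutual distance $1$
satisfy \eqref{eq:expansion} with $\tilde c=n$. Each split cuts off only the
right pivot, so $H=n_0=\tilde c/2$.
\end{remark}

\section{CONCLUSIONS}

Under the strong expansion condition, the rank of one pivot as seen from the
other gives an upper bound on the size of a child, and this rank is uniformly
distributed. These two facts reduce the height of a comparison tree to a sum
over decreasing sequences of integers. Combined with a bound for a single split,
they also control the search error.

We have kept the assumptions of \citet{hgl}, and their question of how far these
can be relaxed is not settled here. The height proof uses the metric only
through Lemma~\ref{lem:label}, so any weaker condition that yields this lemma
yields \eqref{eq:tail} as well.

\begin{thebibliography}{10}

\bibitem[Devroye(1988)]{devroye}
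L.~Devroye.
Applications of the theory of records in the study of random trees.
\emph{Acta Informatica}, 26:123--130, 1988.

\bibitem[Devroye and King(2011)]{devroyeking}
L.~Devroye and J.~King.
Random hyperplane search trees in high dimensions.
arXiv:1106.0461, 2011.

\bibitem[Haghiri et~al.(2017)]{hgl}
S.~Haghiri, D.~Ghoshdastidar, and U.~von Luxburg.
Comparison-based nearest neighbor search.
In \emph{AISTATS}, PMLR 54:851--859, 2017. arXiv:1704.01460.

\bibitem[Haghiri et~al.(2018)]{forests}
S.~Haghiri, D.~Garreau, and U.~von Luxburg.
Comparison-based random forests.
In \emph{ICML}, 2018. arXiv:1806.06616.

\bibitem[Karger and Ruhl(2002)]{kargerruhl}
D.~R. Karger and M.~Ruhl.
Finding nearest neighbors in growth-restricted metrics.
In \emph{STOC}, pages 741--750, 2002.

\bibitem[Karp(1994)]{karp}
R.~M. Karp.
Probabilistic recurrence relations.
\emph{Journal of the ACM}, 41(6):1136--1150, 1994.

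\bibitem[Karp et~al.(1988)]{kuw}
R.~M. Karp, E.~Upfal, and A.~Wigderson.
The complexity of parallel search.
\emph{Journal of Computer and System Sciences}, 36(2):225--253, 1988.

\bibitem[Lynch(1965)]{lynch}
W.~C. Lynch.
More combinatorial properties of certain trees.
\emph{The Computer Journal}, 7(4):299--302, 1965.

\bibitem[Tassarotti(2017)]{tassarotti}
J.~Tassarotti.
Probabilistic recurrence relations for work and span of parallel algorithms.
arXiv:1704.02061, 2017.

\bibitem[Uhlmann(1991)]{uhlmann}
J.~K. Uhlmann.
Satisfying general proximity/similarity queries with metric trees.
\emph{Information Processing Letters}, 40(4):175--179, 1991.

\end{thebibliography}
\end{document}
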